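# Learning Secants: Minimax Linear Dimension Reduction on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the explanatory variables lie on an unknown closed manifold of dimension $m$ in $\mathbb R^p$, and the response depends on $d$ linear combinations of them through an unknown link of Hölder smoothness $s>\max\{1,m/2\}$. For generic models and every $d$, we determine whether the span of these combinations can be estimated, and at what rate. The answer is governed by the self-intersections of the projected manifold. The local minimax rate is $n^{-1/2}$ when $d\le m$. When $m<d\le 2m$ it is $n^{-s/(2s+d-m)}$, provided the projection has at least $d(p-d)$ double points. In all other cases the span is not identifiable. Upper and lower bounds match up to constants. The upper bound compares responses on distant parts of the manifold. The lower bound rests on a geometric theorem: a randomly perturbed map into $\mathbb R^d$, $d>m$, has a left inverse that is smooth at scale $r$, outside a set of expected volume $O(r^{d-m})$.

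**Keywords:** dimension reduction, manifold learning, gradient outer product, identifiability, minimax rates, Whitney embedding

## 1. Introduction

Two assumptions are often used to make high-dimensional regression tractable. One is that the data lie on a manifold. The other is that a few linear combinations of the variables determine the mean response. Wu et al. (2010) and Mukherjee et al. (2010) combined them, and proposed to recover the predictive directions from the gradient outer product (GOP) of data on a manifold. This raises a basic question. When the regression function is seen only on a manifold, do the data determine these directions, and how accurately?

Earlier work falls into three groups. (1) For designs with full-dimensional support, the directions can be found by inverse regression (Li, 1991) or from gradients (Xia et al., 2002). Root-$n$ rates, in some cases up to logarithms, are known under various conditions (Hristache et al., 2001; Dalalyan et al., 2008; Yuan et al., 2023). (2) On a manifold, the regression function and its tangential gradient can be estimated at intrinsic rates (Bickel and Li, 2007; Mukherjee et al., 2010; Aswani et al., 2011). (3) In recent work a manifold serves as a nonlinear index and the data spread out around it (Kokot et al., 2026; Wu and Maggioni, 2026). We know of no minimax theory for the linear directions when the design itself lies on a curved manifold.

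Our starting point is that a projection retains the regression function only if that function agrees at any two points with the same image. When $d<m$ such points can be close together, and gradients detect them. When $d\ge m$ they are typically far apart. The information then lies in secants of the manifold, and for $d>m$ it is carried by a set of measure zero.

Self-intersections have been studied in the prediction of dynamical systems. Schroer et al. (1998) conjectured that they affect a fraction $r^{d-m}$ of the data at resolution $r$. Barański et al. (2022, 2023) proved the upper bound with an arbitrarily small loss in the exponent, for general compact sets, and showed that typical projections have pointwise Hölder inverses. Our lower bound needs the exact exponent together with control of derivatives of every order, including near singular points of the projection.

This paper contributes (1) a generic dichotomy for identifiability, valid for all $d$ and $m$, (2) an estimator that needs neither the manifold nor any smoothness of the design density, (3) a theorem on smooth inverses of projections, which shows that the rate of this estimator is optimal, and (4) conditions for global uniqueness of the directions. We also show why the GOP does not recover them.

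## 2. A Statistical Foundation for Dimension Reduction on Manifolds

Let $\mathcal M$ be a compact connected smooth manifold without boundary, of dimension $m\ge1$, with a smooth volume measure $\mathrm{vol}$ of mass one. Let $d\ge 1$ and $p>\max\{m,d\}$. A *model* $(\varphi,B,g)$ consists of a smooth embedding $\varphi:\mathcal M\to\mathbb R^p$, a $p\times d$ matrix $B$ of rank $d$, and a link $g:\mathbb R^d\to\mathbb R$. We observe

$$x_i=\varphi(q_i),\qquad y_i=g(B^Tx_i)+\varepsilon_i,\qquad i=1,\dots,n .$$

The $q_i$ are iid from a law $\rho$, and the $\varepsilon_i$ are iid $\mathcal N(0,\sigma^2)$, $\sigma>0$, independent of them. The only assumption on $\rho$ is that $\rho\ge\rho_{\min}\mathrm{vol}$ for a fixed $\rho_{\min}\in(0,1]$. We write

$$\pi=B^T\varphi,\qquad f=g\circ\pi,\qquad S=\mathrm{span}(B),$$

$$k=\min\{d,m\},\qquad e=d-k,\qquad D=d(p-d),\qquad \delta_n=n^{-s/(2s+e)} .$$

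Here $D$ is the dimension of the Grassmannian of $d$-planes, on which we use the distance $\mathrm{dist}(S,S')=\|P_S-P_{S'}\|$ between orthogonal projections. The space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, the last being Hölder of exponent $s+1-\lceil s\rceil$. A subspace $S'$ is a *dimension reduction (DR) space* if $f=G(P_{S'}\varphi)$ for some $G\in C^s(\mathbb R^p)$. Throughout we assume

$$s>\max\{1,(k-e)/2\}. \tag{1}$$

A model is *smooth* if $g$ has bounded derivatives of all orders. Smooth models carry the $C^\infty$ topology, and a property is *generic* if it holds on an open dense set. Around a smooth model $(\varphi_0,B_0,g_0)$, let $\mathcal U_\eta$ be the set of models with

$$\|\varphi-\varphi_0\|_{C^{\lceil s\rceil+1}}\le\eta,\qquad |B-B_0|\le\eta,\qquad\|g-g_0\|_{C^s}\le\eta .$$

The local minimax risk is

$$R_n(\eta)=\inf_{\hat S}\ \sup_{\mathcal U_\eta,\ \rho}\ \mathbb E\,\mathrm{dist}(\hat S,S).$$

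Constants $c,C$ may depend on the base model and the fixed parameters, but not on $n$.

**Definition 1** *A double pair is an unordered pair of distinct points $a,a'\in\mathcal M$ with $\pi(a)=\pi(a')$. It is regular if $d\pi_a$ and $d\pi_{a'}$ have rank $k$ and their images together span $\mathbb R^d$. The number of double pairs is denoted $\nu$.*

The main result follows. Its proof is completed in Section 4.3.

**Theorem 2** *For a generic smooth model and all sufficiently small $\eta>0$, as $n\to\infty$,*

$$R_n(\eta)\asymp\begin{cases}\delta_n&\text{if }\nu\ge d(p-d),\\ 1&\text{if }\nu<d(p-d).\end{cases}$$

*The cases occur as follows.*

| Dimension | Double pairs | $R_n(\eta)$ |
|---|---|---|
| $d\le m$ | $\nu=\infty$ | $n^{-1/2}$ |
| $m<d<2m$ | $\nu=\infty$ | $n^{-s/(2s+d-m)}$ |
| $m<d<2m$ | $\nu=0$ | $1$ |
| $d=2m$ | $\nu\ge d(p-d)$ | $n^{-s/(2s+m)}$ |
| $d=2m$ | $\nu<d(p-d)$ | $1$ |
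| $d>2m$ | $\nu=0$ | $1$ |

For $d>m$ the double points have codimension $d-m$ in $\mathcal M$. The rate agrees with that for estimating an integral over a known submanifold of this codimension (Chen and Gao, 2025). Here the submanifold is unknown and moves with the parameter.

### 2.1 Illustration for Curves and Surfaces

Let the data lie on a closed curve in $\mathbb R^3$ and let $d=2$. The projected curve is a knot diagram. Generically the predictive plane is locally identifiable exactly when the diagram has at least two crossings, which always holds for a nontrivial knot. The rate is then $n^{-s/(2s+1)}$, although only two real parameters are estimated.

For a surface, one or two directions can be estimated at rate $n^{-1/2}$. With three directions topology matters. A sphere may project to an embedded sphere in $\mathbb R^3$, and then every nearby projection predicts equally well. A Klein bottle does not embed in $\mathbb R^3$, so its generic rate is always $n^{-s/(2s+1)}$.

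### 2.2 The Gradient Outer Product on a Closed Manifold

Let $\nabla_{\mathcal M}f\in\mathbb R^p$ be the orthogonal projection of $B\nabla g$ onto the tangent space of $\varphi(\mathcal M)$. The manifold GOP of Wu et al. (2010) is $\Gamma=\mathbb E(\nabla_{\mathcal M}f\otimes\nabla_{\mathcal M}f)$. In the Euclidean setting the GOP has rank at most $d$. On a closed manifold this fails.

**Proposition 3** *Consider a smooth model.*

*(a) If $f$ has finitely many critical points and $\varphi(\mathcal M)$ lies in no affine hyperplane, then $\Gamma$ has rank $p$.*

*(b) If $\nabla_{\mathcal M}f\notin S$ at some point, as happens in case (a), then the design densities for which $S$ is an invariant subspace of $\Gamma$ lie in a proper closed subspace of $L^1(\mathrm{vol})$.*

**Proof** If $v^T\Gamma v=0$, then $v\cdot\nabla_{\mathcal M}f\equiv0$, so $v\cdot\varphi$ is constant along the gradient flow of $f$. Every trajectory accumulates at a critical point. Hence $v\cdot\varphi$ takes finitely many values and is constant, which forces $v=0$.

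For (b), note that $|\nabla_{\mathcal M}f|^2=\langle\nabla_{\mathcal M}f,B\nabla g\rangle$. At the given point the gradient therefore has nonzero components in both $S$ and $S^\perp$. So $P_{S^\perp}\Gamma P_S$ is a nonzero continuous linear function of the density. ■

An estimated gradient may also have a normal component, and Proposition 11 of Wu et al. (2010) states that the estimated GOP annihilates $S^\perp$ in the limit. That conclusion needs further hypotheses. On the unit circle $x_1^2=1-x_2^2$, so both axes are DR spaces for this function. A vector field whose outer product annihilates both axes is zero, and cannot have the correct tangential part.

### 2.3 Secant Gradients and Identifiability

The following quantity replaces the gradient.

**Definition 4** *The secant gradient of a double pair, defined up to sign, is*

$$(\varphi(a)-\varphi(a'))\otimes\nabla g(\pi(a))\ \in\ S^\perp\otimes\mathbb R^d .$$

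*A smooth model satisfies the secant condition if the secant gradients of its regular pairs span this $D$-dimensional space. It is deficient if $\pi$ is an immersion with $\nu<D$, and its double pairs are regular, have distinct images, and have linearly independent secant gradients.*

Near a point $a$ where $d\pi$ has rank $k$ we can write

$$\pi=\Psi\circ\chi, \tag{2}$$

where $\chi$ is a submersion into $\mathbb R^k$ and $\Psi$ embeds a neighborhood of $0\in\mathbb R^k$ in $\mathbb R^d$. For $d\le m$ take $\chi=\pi-\pi(a)$, and for $d>m$ take $\chi$ to be a chart.

At a regular pair the images of the two embeddings $\Psi,\Psi'$ meet transversally, in dimension $2k-d=k-e$. Regular pairs therefore persist under small perturbations. If $d<2m$, each is accompanied by infinitely many others with distinct images. If $d=2m$ they are isolated, and if $d>2m$ there are none.

**Proposition 5** *The models satisfying the secant condition and the deficient models form two open sets, and their union is dense.*

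**Proof** The first set is open because regular pairs persist. For the second, small perturbations of an immersion are injective on balls of a fixed radius. Compactness and the inverse function theorem then show that no new double pairs appear.

We turn to density. Every small perturbation of $\pi$ is induced by one of $\varphi$. If $d>2m$, embeddings are dense among maps $\mathcal M\to\mathbb R^d$. If $d=2m$, so are immersions with finitely many double pairs, all regular and with distinct images (Golubitsky and Guillemin, 1973, Sections II.5 and III.3).

Let $d<2m$. If $\pi$ is an embedding the model is deficient. If $\pi$ is not an immersion, take a chart with $d\pi_0v=0$, $|v|=1$. Subtract from $\pi(u)$ the map $t^{-1}\langle u,v\rangle(\pi(tv)-\pi(0))$ times a fixed cutoff. This perturbation has size $O(t)$ and creates a double pair. So we may assume that there is a double pair. Perturbing the differentials at its two points makes it regular, and then there are $D$ regular pairs with distinct images.

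In every case we now have $\min\{\nu,D\}$ regular pairs with distinct images. Their secants can be varied independently by adding $S^\perp$-valued bump functions to $\varphi$, which leaves $\pi$ unchanged. The gradients of $g$ at their images can also be varied independently. Rank-one matrices span $S^\perp\otimes\mathbb R^d$, so linear dependence of the secant gradients is a proper algebraic condition. An arbitrarily small perturbation removes it. ■

Each plane $S'$ near $S$ is the span of a unique $B'=B+A$ with $A\in S^\perp\otimes\mathbb R^d$, and $|A|\asymp\mathrm{dist}(S,S')$. The effect of this change is

$$\psi_A(x)=g(B^Tx)-g(B'^Tx)=-\int_0^1x^TA\,\nabla g(B^Tx+tA^Tx)\,dt. \tag{3}$$

**Proposition 6** *Around a deficient model, $\inf_nR_n(\eta)>0$ for every $\eta>0$.*

**Proof** For small $A$ the immersion $\pi_A=(B+A)^T\varphi$ has exactly $\nu$ double pairs $a_j(A),a_j'(A)$, which depend smoothly on $A$. By (3), the derivatives at $A=0$ of the functions $f(a_j(A))-f(a_j'(A))$ are the secant gradients, up to sign. These functions therefore vanish simultaneously on a manifold of dimension $D-\nu\ge1$ through $0$.

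For $A$ in this manifold, $\psi=\psi_A\circ\varphi$ has equal values on each double pair of $\pi_A$, and each of its derivatives is $O(|A|)$. We claim that $\psi=G\circ\pi_A$ with $\|G\|_{C^s}\le C|A|$. Near a simple point of the image this follows from the inverse function theorem. Near a double point $t$ we have $d=2m$. In charts centered at its two preimages, $(u,u')\mapsto\pi_A(u)+\pi_A(u')-t$ is a local diffeomorphism. In these coordinates we take $G$ to be $\psi(u)+\psi(u')$ minus the common value at the centers. A partition of unity proves the claim.

For small $A\ne0$, the model $(\varphi,B+A,g+G)$ lies in $\mathcal U_\eta$. It has a different span and generates the same distribution. ■

Under the secant condition, on the other hand, every small change of $S$ is visible at first order. Fix a base model satisfying it through regular pairs $a_j,a_j'$, $1\le j\le D$. Put $z_j=\varphi_0(a_j)$, $z_j'=\varphi_0(a_j')$ and $t_j=B_0^Tz_j$.

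**Lemma 7** *Given $C_0$, there are $\kappa,\alpha>0$ with the following property. For every model in $\mathcal U_\alpha$ and every $S'$ with $\mathrm{dist}(S,S')\le\alpha$ there is a $j$ such that*

$$\Big|\int\psi_A\,d\mu-\int\psi_A\,d\mu'\Big|\ge\kappa\,\mathrm{dist}(S,S')$$

*for all signed measures $\mu,\mu'$ of mass one and total variation at most $C_0$, supported within distance $\alpha$ of $z_j$ and $z_j'$ respectively.*

**Proof** By (3), $\psi_A(x)=-z_j^TA\nabla g_0(t_j)+O(\alpha|A|)$ for $|x-z_j|\le\alpha$, and similarly at $z_j'$. The difference of the integrals is therefore $-(z_j-z_j')^TA\nabla g_0(t_j)+O(C_0\alpha|A|)$. Since $S$ is within $O(\alpha)$ of $S_0=\mathrm{span}(B_0)$, the secant condition gives $\max_j|(z_j-z_j')^TA\nabla g_0(t_j)|\ge(c-C\alpha)|A|$. Take $\alpha$ small. ■

## 3. Estimating the Dimension Reduction Space

To test a plane $S'$, we compare weighted averages of the response on two balls. The weights are chosen so that smooth functions of $P_{S'}x$ have nearly the same average on both. A large difference is then evidence against $S'$. Choosing weights by worst-case bias and variance follows Donoho (1994). Secants appear in a different role in contour regression (Li et al., 2005).

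We first fix a constant. Take a product grid of $\lceil s\rceil^k$ interior points of $[0,1]^k$. Interpolation at these points by polynomials $P$ of degree less than $\lceil s\rceil$ in each variable is invertible, and remains so under small perturbations. Hence there are disjoint small cubes $J_\ell$ around the points, and $C_0=C_0(s,k)$, with the following property. For any probability measures $\mu_\ell$ on $J_\ell$ and $\mu$ on $[0,1]^k$, there are numbers $\lambda_\ell$ with

$$\sum_\ell\lambda_\ell\int P\,d\mu_\ell=\int P\,d\mu\quad\text{for all such }P,\qquad\sum_\ell|\lambda_\ell|\le C_0/2. \tag{4}$$

**Definition 8** *Enumerate as $(U_l,U_l')$, $l\ge1$, the pairs of disjoint open balls in $\mathbb R^p$ with rational centers and radii. A vector $w\in\mathbb R^n$ is $l$-admissible if $\|w\|_1\le C_0$ and its entries sum to $1$ over $x_i\in U_l$, sum to $-1$ over $x_i\in U_l'$, and vanish elsewhere. For a $d$-plane $S'$, let $w^l$ be the $l$-admissible minimizer of the convex function*

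$$V_{S'}(w)=\sup_{\|G\|_{C^s}\le1}\sum_iw_iG(P_{S'}x_i)+\|w\|_2 ,$$

*with $w^l=0$ if no vector is admissible. The secant statistic is*

$$\Lambda(S')=\max_{l\le n}\frac{|\langle w^l,y\rangle|}{l\,(V_{S'}(w^l)+\delta_n)} .$$

*Let $\mathcal G_n$ be a maximal $\delta_n$-separated set of $d$-planes. Given candidates $\mathcal C\subset\mathcal G_n$, the estimate $\hat S$ minimizes $\Lambda$ over $\mathcal C$.*

The weights depend only on the $x_i$. The next lemma shows that good weights exist near each regular pair.

**Lemma 9** *Suppose $z_j\in U_l$ and $z_j'\in U_l'$. There is $\alpha_0>0$ such that, for every model in $\mathcal U_{\alpha_0}$ and every $S'$ with $\mathrm{dist}(S,S')\le\alpha_0$, we have $w^l\neq0$ and $V_{S'}(w^l)\le C\delta_n$ with probability at least $1-C\exp(-n^c)$.*

**Proof** The map $\pi'=B'^T\varphi$ is a small perturbation of $B_0^T\varphi_0$. It has factorizations $\Psi\circ\chi$ and $\Psi'\circ\chi'$ as in (2), with uniform bounds, on fixed neighborhoods $O\ni a_j$ and $O'\ni a_j'$. We choose these so that $\varphi(O)\subset U_l$ and $\varphi(O')\subset U_l'$. The images of $\rho|_O$ and $\rho|_{O'}$ under $\chi$ and $\chi'$ dominate a constant multiple of Lebesgue measure on a fixed small cube $I\subset\mathbb R^k$ centered at $0$.

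By transversality, the set $\{(u,u')\in I^2:\Psi(u)=\Psi'(u')\}$ contains a uniformly bi-Lipschitz image of $[0,1]^{k-e}$, which is a point if $k=e$. Both coordinate projections are bi-Lipschitz on this image, because $\Psi$ and $\Psi'$ are. Pushing Lebesgue measure forward gives probability measures $\mu,\mu'$ on $I$ with

$$\Psi_*\mu=\Psi'_*\mu',\qquad \mu(J)+\mu'(J)\le Cr^{k-e}\quad\text{for every cube }J\text{ of side }r .$$

Partition $I$ into cubes $J$ of side $r\asymp n^{-1/(2s+e)}$, and place scaled copies of the $J_\ell$ in each. By (1), $nr^k$ grows as a power of $n$. By Chernoff's bound, with the stated probability each copy contains at least $cnr^k$ points $\chi(q_i)$ with $q_i\in O$, and likewise for $O'$.

In each $J$ with $\mu(J)>0$, apply (4) to the empirical distributions on the copies and to $\mu(\cdot\mid J)$. Spread the weight $\mu(J)\lambda_\ell$ equally over the sample points in the $\ell$th copy. The resulting weights $w_i^+$ sum to one and satisfy

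$$\|w^+\|_1\le C_0/2,\qquad\|w^+\|_\infty\le \frac{C}{nr^e},\qquad\text{hence}\qquad\|w^+\|_2\le C\delta_n .$$

If $\|G\|_{C^s(\mathbb R^d)}\le C$, then Taylor expansion of $G\circ\Psi$ on each $J$ gives

$$\sum_iw_i^+G(B'^Tx_i)=\int G\,d(\Psi_*\mu)+O(r^s).$$

Construct $w^-$ on $O'$ in the same way. Then $w=w^+-w^-$ is admissible, the two integrals cancel, and $r^s\asymp\delta_n$. ■

To choose candidates from the data, let $L_0$ bound the $C^s$ norm of $x\mapsto g(B^Tx)$, and set

$$\mathrm{RSS}(S')=\min_{\|G\|_{C^s}\le L_0}\frac1n\sum_i\big(y_i-G(P_{S'}x_i)\big)^2,$$

$$\hat{\mathcal C}=\Big\{S'\in\mathcal G_n:\ \mathrm{RSS}(S')\le\min_{\mathcal G_n}\mathrm{RSS}+1/\log n\Big\}.$$

**Theorem 10** *Suppose the base model satisfies the secant condition and $\eta$ is sufficiently small.*

*(a) $R_n(\eta)\le C\delta_n$.*

*(b) For any model in $\mathcal U_\eta$ whose only $d$-dimensional DR space is $S$, the estimate with candidates $\hat{\mathcal C}$ satisfies $\mathrm{dist}(\hat S,S)=O_P(\delta_n)$.*

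**Proof** For each $j$ fix an index $l_j$ whose balls contain $z_j$ and $z_j'$ and have diameter less than the $\alpha$ of Lemma 7. Take $\alpha_0\le\alpha$ for which Lemma 9 holds for all $j$, and take $n\ge\max_j l_j$. The grid has polynomial size. So with probability $1-C\exp(-n^c)$ the conclusion of Lemma 9 holds for every $l_j$ at all grid points within $\alpha_0$ of $S$. Condition on a design in this event.

Let $Z(S')=\max_l|\langle w^l,\varepsilon\rangle|/(l\|w^l\|_2)$, omitting zero weights. A union bound over $l$ gives $\mathbb P(Z(S')>t)\le C\exp(-ct^2)$. We decompose

$$\langle w^l,y\rangle=\sum_iw_i^l\,\psi_A(x_i)+\sum_iw_i^l\,g(B'^Tx_i)+\langle w^l,\varepsilon\rangle .$$

In absolute value the middle term is at most $CV_{S'}(w^l)$. The first is at most $C\,\mathrm{dist}(S,S')$, and by Lemma 7 it is at least $\kappa\,\mathrm{dist}(S,S')$ for some $l=l_j$. Let $S^\circ$ be a grid point nearest to $S$. For grid points $S'$ within $\alpha_0$ of $S$ we obtain

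$$\Lambda(S^\circ)\le C+Z(S^\circ),\qquad\Lambda(S')\ge c\,\frac{\mathrm{dist}(S,S')}{\delta_n}-C-Z(S').$$

There are $O(i^D)$ grid points within $(i+1)\delta_n$ of $S$. Summing the tail bound over shells, and removing the conditioning, gives

$$\mathbb P\big(\exists S'\in\mathcal G_n:\ t\delta_n\le\mathrm{dist}(S,S')\le\alpha_0,\ \Lambda(S')\le\Lambda(S^\circ)\big)\le C\exp(-ct^2)+C\exp(-n^c). \tag{5}$$

For (a), take as candidates the grid points within $\alpha_0/2$ of $S_0$. Take $\eta\le\alpha_0$ so small that $\mathrm{dist}(S,S_0)\le\alpha_0/4$, and integrate (5) over $0\le t\le1/\delta_n$.

For (b), the functions $G(P_{S'}x)$ form a bounded subset of $C^s$. On a ball containing the data their sup-norm entropy at scale $t$ is $O(t^{-p/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). A net and Bernstein's inequality give, uniformly in $S'$,

$$\mathrm{RSS}(S')=\sigma^2+\min_{\|G\|_{C^s}\le L_0}\|f-G(P_{S'}\varphi)\|^2_{L^2_\rho}+O_P(n^{-c}).$$

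The minimum is attained by the Arzelà–Ascoli theorem. It is continuous in $S'$, vanishes only at $S$, and is $O(\delta_n^2)$ at $S^\circ$. With probability tending to one, $\hat{\mathcal C}$ therefore contains $S^\circ$ and lies within $\alpha_0$ of $S$. Now apply (5). ■

The estimate in (b) uses only the data and $(m,d,s,L_0)$.

## 4. Lower Bounds Using Smooth Inverses of Projections

If $x$ could be recovered smoothly from $B^Tx$, any small change of $B$ could be absorbed into the link. We show that for $d>m$ such recovery is possible on most of the manifold. The difficulty is that for $d<2m$ the singular points of $\pi$ cannot in general be perturbed away.

In this section a function is *tame* if its derivatives of each order $j\ge0$ are bounded by a constant $C_j$. It is *$r$-tame*, for $r\le1$, if they are bounded by $C_jr^{-j}$. The constants are uniform over all scales, base points and random coefficients that appear. A function that is $r$-tame on a ball of radius $2r$ can be cut off to a globally $r$-tame function without changing it on the ball of radius $r$.

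**Theorem 11** *Let $d>m$, let $\varphi:\mathcal M\to\mathbb R^p$ be a smooth embedding, and let $\pi_0:\mathcal M\to\mathbb R^d$ be any smooth map. Let $\Theta:\mathbb R^p\to\mathbb R^d$ be a polynomial map of degree at most two whose coefficients are independent and uniform on a fixed interval $[-\eta',\eta']$. Put $\pi=\pi_0+\Theta\circ\varphi$. For each $r\in(0,1)$ there are a set $\mathcal E\subset\mathcal M$ and an $r$-tame map $H:\mathbb R^d\to\mathbb R^p$, both depending on $\Theta$, such that*

$$H\circ\pi=\varphi\ \text{ on }\mathcal M\setminus\mathcal E,\qquad\mathbb E\,\mathrm{vol}(\mathcal E)\le Cr^{d-m}.$$

The proof reduces the problem near most points to a family of curves, which we treat first.

### 4.1 Inverting a Family of Curves

**Lemma 12** *Let $\gamma(T,w)\in\mathbb R^{e+1}$ be tame for $T\in\mathbb R^{m-1}$ and $w\in\mathbb R$ with $|T|,|w|\le c_1$, and let $\gamma(0,0)=0$. Put*

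$$\theta=\inf_{0<|w|\le c_1}\frac{|\gamma(0,w)|}{|w|},\qquad\beta=\min\{1,|\partial_w^2\gamma(0,0)|\}.$$

*There is $c_2>0$, depending only on $c_1$, the dimensions and the derivative bounds, such that for $0<h\le c_2\theta\beta$ there is an $h$-tame function $W$ with*

$$W(T,\gamma(T,w))=w\qquad\text{whenever }|T|,|\gamma(T,w)|\le h .$$

**Proof** Call $(T,w)$ relevant if $|T|,|\gamma(T,w)|\le h$. Subtracting $\gamma(T,0)$ is a tame change of target coordinates that multiplies $h$ by at most a constant. So we may assume $\gamma(T,0)=0$. Then $\gamma/w$ is tame, and $|\gamma(T,w)|\ge\theta|w|/2$ for $|T|\le h$ if $c_2$ is small. Relevant points therefore have $|w|\le2c_2\beta$.

*Rescaling.* Put $\lambda=\max\{|\partial_w\gamma(0,0)|,\beta^2\}\le C$ and

$$\hat\gamma(T,w)=\frac{\gamma(\lambda T,\beta w)}{\lambda\beta}.$$

This map is tame on a fixed box. Indeed, its derivative of order $i$ in $T$ and $j$ in $w$ is $\lambda^{i-1}\beta^{j-1}$ times that of $\gamma$. This is bounded if $i,j\ge1$, or if $i=0$ and $j\ge3$. For $i\ge1$, $j=0$ use $\partial_T^i\gamma=O(\beta)$. For $i=0$, $j=2$ use $\partial_w^2\gamma=O(\beta+\lambda)$. The two remaining cases follow by integration from the origin.

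Put $\hat\theta=\theta/\lambda\le1$ and $\hat h=h/(\lambda\beta)\le c_2\hat\theta$. Then $|\hat\gamma(0,w)|\ge\hat\theta|w|$. In the new variables, relevant points satisfy $|T|,|\hat\gamma|\le\hat h$ and $|w|\le2c_2$. It suffices to recover $w$ at these points by an $\hat h$-tame function $\hat W$, because $W(T,\tau)=\beta\hat W(T/\lambda,\tau/(\lambda\beta))$ is then $h$-tame. We choose a small constant $c_3<1$ first and $c_2$ afterwards.

*The regular case.* Suppose $|\partial_w\hat\gamma(0,0)|\ge c_3$. The inverse function theorem gives a tame $\hat W$ that recovers $w$ on a fixed neighborhood of the origin. For small $c_2$ this neighborhood contains all relevant points.

*The folded case.* Otherwise $\lambda=\beta^2$ and $|\partial_w^2\hat\gamma(0,0)|\ge1$. After a rotation, $\hat\gamma=(\gamma_1,\gamma_2)\in\mathbb R\times\mathbb R^e$ with $\partial_w^2\gamma_1(0,0)\ge1$. For small $c_3$, the function $\gamma_1(T,\cdot)$ has a nondegenerate critical point at distance $O(c_3+|T|)$ from $0$. The Morse lemma with parameters gives a coordinate $\xi=\xi(T,w)$, tame with tame inverse $w(T,\xi)$, such that

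$$\gamma_1=a(T)+\xi^2$$

for a tame function $a$. This holds on a fixed box $|T|,|\xi|\le c_4$. For small $c_3$ and $c_2$, all relevant points lie in the box of half this size.

A tame function that is even in $\xi$ is a tame function of $(T,\xi^2)$, because $(2\xi)^{-1}\partial_\xi$ preserves tame even functions (Whitney, 1943). It extends tamely to negative values of $\xi^2$ (Seeley, 1964). Splitting $\gamma_2$ into its even and odd parts, we obtain tame maps $F_0,F_1$ with

$$\gamma_2=F_0(T,\gamma_1)+\xi F_1(T,\gamma_1).$$

Let $\xi_0=\xi(0,0)$ and $\omega=|F_1(0,0)|$. Since $\hat\gamma(0,0)=0$, we have $F_0(0,0)=-\xi_0F_1(0,0)$. The mirror point $T=0$, $\xi=-\xi_0$ has $|w|\ge c|\xi_0|$ and $|\hat\gamma|=2|\xi_0|\omega$. Hence

$$\omega\ge c\hat\theta\ge c\hat h/c_2 .$$

If $\xi_0=0$, the same bound follows from $|\partial_w\hat\gamma(0,0)|\ge\hat\theta$.

Write $\tau=(\tau_1,\tau_2)$ and evaluate $F_0,F_1$ at $(T,\tau_1)$. For $|T|,|\tau|\le2\hat h$ we now have $|F_1|\ge\omega/2$, and the maps $F_1/\omega$ and $(\tau_2-F_0)/\omega$ are $\hat h$-tame. So

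$$\Xi(T,\tau)=\frac{\langle\tau_2-F_0,F_1\rangle}{|F_1|^2}$$

is $\hat h$-tame there, and it equals $\xi$ at relevant points. Extend $w(T,\xi)$ tamely from the half-size box, and let $\hat W$ be $w(T,\Xi(T,\tau))$ times a cutoff at scale $\hat h$. ■

### 4.2 Proof of Theorem 11

Call $q\in\mathcal M$ *good* if there is an $r$-tame map $H_q$ with $H_q(\pi(q'))=\varphi(q')$ for all $q'\in\mathcal M$ such that $|\pi(q')-\pi(q)|\le r$. For each $q$ we define two events of probability $O(r^e)$, jointly Borel in $(q,\Theta)$, outside which $q$ is good. They involve a large constant $K$, chosen last.

Cover $\mathcal M$ by finitely many charts, in each of which $m$ of the coordinates of $\varphi$ are local coordinates. Assign to each $q$, measurably, a chart containing a ball of fixed radius around $q$, and center it at $q$. In this chart

$$\pi(u)-\pi(0)=Lu+N(u),\qquad N(u)=Q(u,u)+O(|u|^3),$$

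with $N$ tame. Condition on all coefficients of $\Theta$ except those of the linear and quadratic monomials in the chart coordinates. Then $(L,Q)$ has bounded density and bounded support, and $N(u)-Q(u,u)$ is deterministic.

Let $v$ be the minimum of $1$ and the second smallest singular value of $L$, with $v=1$ if $m=1$. Almost surely $v>0$. Let $b$ be the power of two with $b/2<v\le b$. If $b<1$, then the restriction of $L$ to any subspace of dimension $m-1$ has a singular value at most $b$. We use the following bound for $d\times(m-1)$ matrices in a bounded set:

$$\text{those with a singular value at most }Cb\text{ have Lebesgue measure }O(b^{e+2}). \tag{6}$$

Indeed, such a matrix maps some point of a $b$-net of the unit sphere to a vector of length $O(b)$. The net has $O(b^{-(m-2)})$ points, and each contributes measure $O(b^d)$. Null events will be included in the two exceptional events.

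*Step 1: distant points.* Put

$$F(q')=\frac{\pi(q')-\pi(q)}{|\varphi(q')-\varphi(q)|},\qquad\Delta=\inf_{q'\ne q}|F(q')| .$$

The map $F$ is uniformly Lipschitz, in polar coordinates near $q$ and in the usual charts elsewhere. So for $a\le1$ there are $O(a^{-m})$ points, independent of $\Theta$, such that $\Delta\le a$ forces $|F|\le Ca$ at one of them.

Fix such a point $q'$, and let $\omega$ be the unit vector along $\varphi(q')-\varphi(q)$. Choose an $(m-1)$-dimensional tangent subspace $V$ at $\varphi(q)$ that is orthogonal to $\omega$. Let $\Theta_1$ be the linear part of $\Theta$, and in this step condition on the other coefficients. Then $F(q')$ and $d\pi_q|_V$ are translates of $\Theta_1\omega$ and $\Theta_1|_V$, so they have a bounded joint density. With (6) this gives, for each dyadic $b$,

$$\mathbb P(\Delta\le a,\ v\le b)\le Ca^{-m}a^db^{e+2}=Ca^eb^{e+2}.$$

For $a>1$ the bound follows from (6) alone. Summing over $b$ shows that the first event, $\{\Delta b\le Kr\}$, has probability at most $C(Kr)^e$. Outside it, using also $\Delta\le Cb$, we have

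$$r/b^2\le C/K,\qquad\text{and}\qquad|\pi(q')-\pi(q)|\le r\ \Longrightarrow\ |\varphi(q')-\varphi(q)|\le b/K. \tag{7}$$

*Step 2: reduction to curves.* Permute rows and columns so that the upper left block $L_{11}$ of $L$ is an $(m-1)\times(m-1)$ submatrix of maximal absolute determinant. Cramer's rule shows that

$$M=L_{21}L_{11}^{-1},\qquad L_{11}^{-1}L_{12},\qquad bL_{11}^{-1},\qquad\zeta=b^{-1}(L_{22}-ML_{12})\in\mathbb R^{e+1}$$

are bounded. For the last two, use that the largest $i\times i$ minor of $L$ is comparable to the product of its $i$ largest singular values. If $m=1$, only the block $L_{22}$ is present.

Write $u=b(y,w)$ with $w\in\mathbb R$, and put $\tilde N(y,w)=b^{-2}N(by,bw)$. This map is tame and vanishes at the origin together with its first derivative. For a target point $\pi(q)+(t_1,t_2)$ use the coordinates $T=b^{-2}t_1$ and $\tau=b^{-2}(t_2-Mt_1)$. Then $\pi$ takes the form

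$$T=b^{-1}(L_{11}y+L_{12}w)+\tilde N_1(y,w),\qquad\tau=\zeta w+(\tilde N_2-M\tilde N_1)(y,w).$$

Multiply the first equation by $bL_{11}^{-1}$. It becomes a tame equation whose derivative in $y$ at the origin is the identity. For $|T|,|w|\le c_1$ it has a unique solution $y=Y(T,w)$ in a fixed ball. The map $Y$ is tame and depends only on $b$ and the first $m-1$ components of $\pi$. Define

$$\gamma(T,w)=\zeta w+(\tilde N_2-M\tilde N_1)(Y(T,w),w),$$

and let $\theta,\beta$ be as in Lemma 12.

*Step 3: degenerate curves.* Fix the block, the value of $b$, a dyadic $b'\le1$, and $a>0$. We bound the probability that this block and this $b$ occur with $\theta\le a$ and $\beta\le b'$. We integrate over $(L,Q)$ in three stages.

First integrate over $L_{22}$. The bounded vector $\zeta$ must lie within $a$ of the curve

$$w\mapsto-w^{-1}(\tilde N_2-M\tilde N_1)(Y(0,w),w).$$

This curve has bounded length and does not depend on $L_{22}$. So $\zeta$ lies in a set of measure $O(a^e)$, and $L_{22}$ lies in a set of measure $O(a^eb^{e+1})$.

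Next, $\partial_w^2\gamma(0,0)=2(Q_2-MQ_1)(u_0,u_0)$, where $u_0=(-L_{11}^{-1}L_{12},1)$. This does not involve $L_{22}$. Integrating over the coefficient of $w^2$ in $Q_2$ gives a factor $O(b'^{\,e+1})$.

Finally, (6) applied to the first $m-1$ columns of $L$ gives a factor $O(b^{e+2})$. The last two bounds are trivial when $b'=1$ or $b=1$, respectively.

The product is $O(a^eb^{2e+3}b'^{\,e+1})$. We apply it on $b'/2<\beta\le b'$ with $a=2Kr/(b^2b')$. The second event, $\{\theta\beta\le Kr/b^2\}$, thus has probability at most

$$C(Kr)^e\sum_{b,b'}b^3b'\le C(Kr)^e .$$

*Step 4: the local inverse.* Suppose neither event occurs. Put $h=Cr/b^2$, with $C$ so large that target points within $r$ of $\pi(q)$ have $|T|,|\tau|\le h$. For large $K$ we have $h\le c_2\theta\beta$, and Lemma 12 provides $W$.

By (7), any $q'$ with $|\pi(q')-\pi(q)|\le r$ lies in the chart and has $|(y,w)|\le1/K$ and $|T|\le C/K$. Hence $y=Y(T,w)$ and $w=W(T,\tau)$. Extend $(T,w)\mapsto\varphi(bY(T,w),bw)$ tamely from $|T|,|w|\le c_1/2$, and substitute $w=W(T,\tau)$. The result is $h$-tame in $(T,\tau)$, and therefore $r$-tame in the original target coordinates. So $q$ is good.

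*Step 5: patching.* Let $\mathcal E$ be the set of $q$ at which one of the two events occurs. By Fubini's theorem $\mathbb E\,\mathrm{vol}(\mathcal E)\le Cr^e$. Cover $\mathbb R^d$ by balls of diameter $r$ with bounded overlap, and take an $r$-tame partition of unity subordinate to them. On a ball containing some $\pi(q)$ with $q\notin\mathcal E$, use $H_q$ for one such $q$. On the other balls use $0$. The patched map $H$ is $r$-tame. If $q'\notin\mathcal E$, then every ball containing $\pi(q')$ assigns it the value $\varphi(q')$. ■

### 4.3 The Minimax Lower Bound

The lower bound needs no genericity assumption.

**Theorem 13** *Around every smooth model and for every $\eta>0$, $R_n(\eta)\ge c\delta_n$ for all large $n$.*

**Proof** If two distributions have Kullback–Leibler divergence at most $C$, then the two error probabilities of any test sum to at least $\exp(-C)/2$ (Tsybakov, 2009, Lemma 2.6). It therefore suffices to find two models in $\mathcal U_\eta$ with bounded divergence whose spans are $c\delta_n$ apart. Take $\rho=\mathrm{vol}$, and take $A\in S_0^\perp\otimes\mathbb R^d$ with $|A|=c_0\delta_n$ for a small constant $c_0$.

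If $d\le m$, use $(\varphi_0,B_0,g_0)$ and $(\varphi_0,B_0+A,g_0)$. The divergence is at most $Cn|A|^2\le C$.

If $d>m$, put $r=n^{-1/(2s+e)}$, so that $\delta_n=r^s$. Apply Theorem 11 to $\varphi_0$ and $\pi_0=B_0^T\varphi_0$, and fix $\Theta$ with $\mathrm{vol}(\mathcal E)\le Cr^e$. Put

$$\Phi(x)=x+B_0(B_0^TB_0)^{-1}\Theta(x),\qquad\varphi=\Phi\circ\varphi_0,\qquad\tilde H=\Phi\circ H .$$

For small $\eta'$, independent of $n$, the map $\varphi$ is an embedding within $\eta$ of $\varphi_0$. Moreover $B_0^T\varphi=\pi$, the map $\tilde H$ is $r$-tame, and $\tilde H\circ\pi=\varphi$ off $\mathcal E$. Define

$$\tilde g(t)=g_0\big(t+A^T\tilde H(t)\big).$$

The identity

$$\tilde g(t)-g_0(t)=\int_0^1\nabla g_0\big(t+\lambda A^T\tilde H(t)\big)\cdot A^T\tilde H(t)\,d\lambda$$

shows that $(\tilde g-g_0)/|A|$ is $r$-tame. By interpolation, $\|\tilde g-g_0\|_{C^s}\le C|A|r^{-s}=Cc_0\le\eta$.

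So $(\varphi,B_0,\tilde g)$ and $(\varphi,B_0+A,g_0)$ both lie in $\mathcal U_\eta$, and they have the same design. Their regression functions agree off $\mathcal E$ and differ by $O(|A|)$ on it. The divergence is at most $Cn\,r^{2s}r^e=C$. ■

Because the two models have the same design, the bound also holds for estimators that are given the manifold and its density.

**Proof of Theorem 2** By Proposition 5, a generic model satisfies the secant condition or is deficient. In the first case $\nu\ge D$, and $R_n(\eta)\asymp\delta_n$ by Theorems 10 and 13. In the second case $\nu<D$, and $R_n(\eta)\asymp1$ by Proposition 6. A closed manifold has no immersion into $\mathbb R^d$ for $d\le m$, so only the first case occurs there. The other rows of the table follow from the remarks after (2). ■

## 5. Global Uniqueness of the Dimension Reduction Space

Theorem 2 is local, while Theorem 10(b) assumes that no other plane is a DR space. For $d>m$ some assumption is necessary, since a distant plane onto which the manifold projects as an embedding is always a DR space. Let $\mathcal O$ be the set of embeddings for which the projection onto every $d$-plane has a regular double pair. It is open, by compactness of the Grassmannian.

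**Proposition 14** *Let $d<2m$. The set $\mathcal O$ is nonempty, and it is dense if $d\le m$. For a generic model with $\varphi\in\mathcal O$, the secant condition holds and $S$ is the only DR space of dimension at most $d$.*

**Proof** For each plane choose two disjoint small $m$-discs in $\mathbb R^p$ whose centers form a regular pair for its projection. These discs also serve for nearby planes, so finitely many pairs suffice. Translate the pairs so that all discs are disjoint. By the isotopy theorem for discs (Hirsch, 1976, Section 8.3), a diffeomorphism of $\mathbb R^p$ carries disjoint small discs of any embedded copy of $\mathcal M$ onto them. Thus $\mathcal O$ is nonempty.

Let $d\le m$ and fix $D+1$ points of $\mathcal M$. For a given plane, having rank less than $d$ at all these points is an algebraic condition of codimension at least $D+1$ on the differentials of $\varphi$. The union over all planes is semialgebraic of positive codimension. So for a dense set of $\varphi$, every projection has rank $d$ somewhere. If $d<m$, two nearby points of a fiber then form a regular pair. If $d=m$, the image contains a regular value by Sard's theorem. It has an even number of preimages, because a map from $\mathcal M$ to $\mathbb R^m$ has degree zero mod 2. So $\mathcal O$ is dense.

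Call a plane *refuted* if its projection has a regular double pair on which $f$ takes two different values. A refuted plane is not a DR space, and being refuted is open jointly in the model and the plane. Near a model satisfying the secant condition, Lemma 7 with point masses refutes all $S'$ with $0<\mathrm{dist}(S,S')\le\alpha_1$, for some fixed $\alpha_1>0$. By compactness, the models that satisfy the secant condition and refute every $S'\ne S$ form an open set. It remains to prove density.

Start with $\varphi\in\mathcal O$. The proof of Proposition 5 lets us assume the secant condition. By approximation we may also assume that $g$ is a polynomial on a large ball. Write $F(x)$ for the polynomial that agrees there with $g(B^Tx)$, and keep $B$ and $g$ fixed from now on.

Let $\mathrm{dist}(S_1,S)\ge\alpha_1$. Choose $D+1$ regular pairs for $S_1$ with all points distinct. Using disjoint cutoffs, translate $\varphi$ near the two points of the $j$th pair by small vectors $v_j,v_j'\in\mathbb R^p$. On a fixed transversal $d$-dimensional slice of $\mathcal M\times\mathcal M$, the implicit function theorem continues this pair to a regular pair for each $S'$ near $S_1$. Let $\Phi_j(S',v_j,v_j')$ be the difference of the values of $F$ on the continued pair.

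For $S'=S_1$ and $v_j-v_j'\in S_1^\perp$ the pair does not move in $\mathcal M$, and $\Phi_j$ is a polynomial. If it vanished identically, $F$ would be invariant along $S_1^\perp$. The gradients of $g$ span $\mathbb R^d$ by the secant condition, so this would force $S_1=S$. Hence some derivative of $\Phi_j$ in $(v_j,v_j')$, possibly of order zero, is nonzero at $(S_1,0,0)$. It remains nonzero nearby, also when $\varphi$ is replaced by any sufficiently close embedding.

Each nearby zero of $\Phi_j$ therefore lies on one of finitely many hypersurfaces, on which some derivative of $\Phi_j$ vanishes and has nonzero gradient in $(v_j,v_j')$. Different $j$ involve different vectors. So the common zeros lie in finitely many submanifolds of codimension $D+1$. Forgetting the $D$ coordinates of $S'$ maps them to a null set. Almost every small translation thus refutes all planes in a fixed closed neighborhood of $S_1$.

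The embeddings that refute this neighborhood are consequently open and dense near $\varphi$. Finitely many such neighborhoods cover $\{S':\mathrm{dist}(S',S)\ge\alpha_1\}$, and intersecting the corresponding sets proves density. Finally, a DR space of dimension less than $d$ would be contained in infinitely many of dimension $d$. ■

Together with Theorem 10(b), this shows that for $d\le m$ and a generic model, the directions can be estimated at rate $n^{-1/2}$ with no initial guess. For $m<d<2m$ the same holds at rate $n^{-s/(2s+d-m)}$ for generic models with $\varphi\in\mathcal O$.

## 6. Discussion

We have determined, for generic models, when linear predictive directions can be recovered from data on a manifold and how accurately. There are two thresholds. Above the dimension of the manifold, a finite-dimensional parameter acquires a nonparametric rate. Above twice that dimension, it ceases to be identifiable. The exponents do not depend on the ambient dimension, which supports the intuition behind learning gradients. For $d\ge m$, however, the information comes from distant points that the projection brings together.

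The results have limits. The constants depend on $p$ and on the model, and the grid search is exponential in $d(p-d)$, so they do not give a practical method for $p\gg n$. Links rougher than (1) are not covered. We have also assumed that the data lie exactly on the manifold. Data in a thin tube carry additional information in the normal directions, and it would be interesting to know how thick the tube must be before this outweighs the information in the self-intersections.
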